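# On the Growth of the Gradient Norm over Many Iterations of the Steepest Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of the steepest descent method with exact line search can multiply the squared gradient norm by $B=(\gamma-1)^2/(4\gamma)$, where $\gamma>1$ is the condition number. We show that this factor is incurred only once. For every strongly convex function with Lipschitz gradient and every $N\ge1$, we prove that $\|g_N\|^2\le B\rho^{2(N-1)}\|g_0\|^2$, where $\rho=(\gamma-1)/(\gamma+1)$. The bound is attained to within a factor $1-O(\gamma^{-1/20})$, uniformly in $N$, by functions of eight variables that depend on $N$ and $\gamma$. For quadratic functions we determine the worst case asymptotically, as $N$ and $\gamma$ both tend to infinity, and find that it is smaller by an unbounded factor.

**Keywords:** unconstrained optimization, steepest descent method, exact line search, gradient norm, worst-case analysis

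## 1. Introduction

The steepest descent method lowers the objective function at every iteration, but the gradient norm, which is the quantity monitored in practice, can rise sharply. The largest rise in one iteration is known. In this paper we ask whether successive rises can accumulate, and how large the gradient can be late in a run.

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\gamma=L/\mu>1$. The method is
$$x_{k+1}=x_k-\theta_kg_k,\qquad g_k=\nabla f(x_k),\qquad \theta_k=\arg\min_\theta f(x_k-\theta g_k).\tag{1.1}$$
Scaling $f$ does not change the iterates, so we take $\mu=1$ and $L=\gamma$, and denote the resulting class of functions by $\mathcal F_\gamma$. We set
$$\rho=\frac{\gamma-1}{\gamma+1},\qquad \omega=\frac{2\sqrt\gamma}{\gamma+1}=\sqrt{1-\rho^2},\qquad B=\frac{(\gamma-1)^2}{4\gamma}=\frac{\rho^2}{\omega^2}.$$

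Our starting point is the main theorem of Nocedal, Sartenaer and Zhu [7, Theorem 5.2], which concerns quadratic functions. Its first part is the sharp bound
$$\|g_{k+1}\|^2\le B\|g_k\|^2.\tag{1.2}$$
Its second part builds on the work of Akaike [1] and gives the limits of the one-step and two-step ratios of gradient norms. This asymptotic theory was developed further by Pronzato, Wynn and Zhigljavsky [8] and by Yu [10].

De Klerk, Glineur and Taylor extended (1.2) to all of $\mathcal F_\gamma$ [3, Theorem 5.1]. They also proved that each iteration multiplies $f-f^*$ by at most $\rho^2$, and that a quadratic attains this rate [2]. Since $2(f-f^*)\le\|\nabla f\|^2\le2\gamma(f-f^*)$, their results give
$$\|g_N\|^2\le\min\{B^N,\ \gamma\rho^{2N}\}\,\|g_0\|^2.\tag{1.3}$$
We know of no better published bound for this ratio. The first term in (1.3) has the wrong rate. The second has the right rate, but it leaves open whether a factor of order $\gamma$ is needed when $N$ is large.

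We prove that, for all $f\in\mathcal F_\gamma$ and all $N\ge1$,
$$\|g_N\|^2\le B\rho^{2(N-1)}\|g_0\|^2.\tag{1.4}$$
This contains (1.2), and it is strictly better than (1.3) for every $N\ge2$ and every $\gamma>1$. We also show that (1.4) gives the true worst case up to a factor that tends to one as $\gamma\to\infty$, uniformly in $N$. We do not determine the exact worst case for fixed $\gamma$ and $N\ge2$. For quadratics we show that the worst ratio is only $O((1+\gamma/N)\rho^{2N})$. Thus quadratics, which are extremal for the function value, are far from extremal for the gradient norm when $N$ and $\gamma$ are large.

Like the proofs in [2, 3], ours combines the interpolation inequalities of Taylor, Hendrickx and Glineur [9], in the spirit of the performance estimation approach of Drori and Teboulle [6]. The proofs in [2, 3] treat a single iteration and use constant multipliers. We use inequalities between distant iterates, with multipliers that depend on the steplengths.

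Section 2 reviews the interpolation conditions. The upper bound is proved in Section 3 and the matching examples are built in Section 4; Theorem 4.4 collects these results. Section 5 treats quadratic functions, and Section 6 draws a consequence for stopping tests.

**Notation.** The norm is Euclidean, $a_k=\|g_k\|^2$, and $\varepsilon=1/(\gamma-1)$. We write $W_N(\gamma)$ for the supremum of $a_N/a_0$ over all dimensions, all $f\in\mathcal F_\gamma$ and all nonoptimal starting points. The same supremum over quadratic $f\in\mathcal F_\gamma$ is $W_N^Q(\gamma)$. Constants in $O(\cdot)$ are absolute.

## 2. The interpolation conditions and some consequences

To a point $x_i$ and a vector $g_i$ we associate
$$p_i=g_i-x_i,\qquad q_i=\gamma x_i-g_i.$$
The following is a restatement of [9, Theorem 4].

**Proposition 2.1.** *Let finitely many pairs $(x_i,g_i)$ be given. There is an $f\in\mathcal F_\gamma$ with $\nabla f(x_i)=g_i$ for all $i$ if and only if there are numbers $\psi_i$ such that*
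$$\psi_i\ge\psi_j+q_j^T(p_i-p_j)\qquad\text{for all }i,j.\tag{2.1}$$

**Proof:** The cited theorem states that triples $(x_i,g_i,f_i)$ are interpolated by a function in $\mathcal F_\gamma$ if and only if the numbers $h_i=f_i-\frac12\|x_i\|^2$ satisfy
$$h_j\ge h_i+p_i^T(x_j-x_i)+\tfrac\varepsilon2\|p_i-p_j\|^2\qquad\text{for all }i,j.$$
The substitution $\psi_i=(\gamma-1)(p_i^Tx_i-h_i)-\frac12\|p_i\|^2$ turns this into (2.1). □

The solvability of (2.1) is unaffected if a constant vector is added to all the $p_i$, or to all the $q_i$. Adding the inequalities for $(i,j)$ and $(j,i)$ gives
$$(q_i-q_j)^T(p_i-p_j)\ge0.\tag{2.2}$$
In one dimension (2.2) is also sufficient for interpolation. Indeed, it says that all secant slopes of the data $(x_i,g_i)$ lie in $[1,\gamma]$, so $f'$ can be taken piecewise linear.

For a steplength $\theta_k$ define
$$\pi_k=1-\theta_k,\qquad \tau_k=\gamma\theta_k-1=\gamma-1-\gamma\pi_k.$$
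If $x_{k+1}=x_k-\theta_kg_k$, then
$$p_{k+1}-p_k=g_{k+1}-\pi_kg_k,\qquad q_k-q_{k+1}=\tau_kg_k+g_{k+1}.\tag{2.3}$$
The line search is exact precisely when $g_k^Tg_{k+1}=0$. In that case (2.2) and (2.3) yield
$$a_{k+1}\le\pi_k\tau_ka_k.\tag{2.4}$$
In particular, if $g_{k+1}\ne0$ then $1/\gamma<\theta_k<1$, so that $0<\pi_k<1$ and $\tau_k>0$.

We will use three elementary inequalities for $\pi=1-\theta$ and $\tau=\gamma\theta-1$:
$$\pi\tau\le B,\qquad \pi\tau\le(\sqrt\gamma-1)^2\theta,\qquad \pi\tau\le\rho^2(\tau+\theta).\tag{2.5}$$
In each of them the two sides differ by $\gamma(\theta-\bar\theta)^2$, where $\bar\theta$ is $(\gamma+1)/(2\gamma)$, $\gamma^{-1/2}$ and $2/(\gamma+1)$, respectively. The first inequality and (2.4) give (1.2).

## 3. Maximum growth of the gradient norm

Throughout this section $f\in\mathcal F_\gamma$, the iterates are given by (1.1), and $N$ is fixed. We assume that $g_N\ne0$, since otherwise (1.4) is trivial. For $0\le k\le N$ define
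$$P_k=\prod_{i=k}^{N-1}\pi_i,\qquad K_k=\varepsilon\sum_{i=k+1}^NP_ia_i.$$
Then $0<P_0<\dots<P_N=1$ and $K_N=0$. We first show that two consecutive gradients control this weighted sum of all the later ones.

**Lemma 3.1.** *For $0\le j<N$, $\lambda\in(0,1]$ and $s\in[0,1]$,*
$$4\lambda K_j\le\big(\lambda(1-P_j)+(1-s)P_j\big)^2a_j+s^2P_{j+1}^2a_{j+1}.\tag{3.1}$$

**Proof:** Put $w_k=\varepsilon(q_k-q_N)$, and replace $\psi_k$ by $\varepsilon\big(\psi_k-\psi_N-q_N^T(p_k-p_N)\big)$. Then $w_N=0$, $\psi_N=0$, and (2.1) gives
$$\psi_i\ge\psi_k+w_k^T(p_i-p_k),\qquad \psi_i\ge0\qquad\text{for all }i,k.\tag{3.2}$$
Let $X_k=w_k^Tg_k$. By (2.3) and orthogonality, $w_k^Tg_{k+1}=X_{k+1}+\varepsilon a_{k+1}$. Hence
$$\psi_{k+1}-\psi_k\ge X_{k+1}+\varepsilon a_{k+1}-\pi_kX_k.$$
Multiply by $P_{k+1}$ and sum over $k=i,\dots,N-1$. With $\Delta_k=P_{k+1}-P_k>0$, summation by parts gives
$$P_iX_i\ge K_i+P_i\psi_i+\sum_{k=i}^{N-1}\Delta_k\psi_k\qquad(0\le i\le N).$$
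Write $w=w_j$ and $\Psi=\sum_{k=j+1}^{N-1}\Delta_k\psi_k\ge0$. Taking $i=j$ and $i=j+1$, we obtain
$$P_j\,w^Tg_j\ge K_j+\Psi,\qquad P_{j+1}\,w^Tg_{j+1}\ge K_j+\Psi.\tag{3.3}$$

Next we bound $\Psi$ from below. Since $x_{k+1}=\pi_kx_k-\theta_kp_k$ and $\Delta_k=\theta_kP_{k+1}$, we have $\Delta_kp_k=P_kx_k-P_{k+1}x_{k+1}$. Therefore
$$\sum_{k=j}^{N-1}\Delta_k(p_k-p_j)=x_j-x_N-(1-P_j)g_j.$$
Moreover $x_j-x_N=w+\varepsilon(p_j-p_N)$, and $w^T(p_j-p_N)\ge0$ by (2.2). As (3.2) implies $\psi_k\ge w^T(p_k-p_j)$, it follows that
$$\Psi\ge\|w\|^2-(1-P_j)w^Tg_j.\tag{3.4}$$

Combine the two inequalities (3.3) with weights $1-s$ and $s$, and use $\Psi\ge\lambda\Psi$ together with (3.4). The result is
$$K_j\le w^Ty-\lambda\|w\|^2\le\frac{\|y\|^2}{4\lambda},\qquad y=\big(\lambda(1-P_j)+(1-s)P_j\big)g_j+sP_{j+1}g_{j+1}.$$
Since $g_j^Tg_{j+1}=0$, this is (3.1). □

We now define
$$M_k=\frac{K_k+\varepsilon P_k(1-P_k)a_k}{G(P_k)},\qquad G(P)=\begin{cases}P(1-P),&P\le1/2,\\ 1/4,&P\ge1/2,\end{cases}$$
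and $\beta=(\sqrt\gamma-1)/(\sqrt\gamma+1)$. Note the identities
$$2\varepsilon\rho=1-\rho,\qquad(1-\beta)^2=4\varepsilon\beta,\qquad\beta=\varepsilon(\sqrt\gamma-1)^2.$$
The next lemma shows that $M_k$ contracts at the worst-case rate of the function values.

**Lemma 3.2.** *For $0\le j<N$,*
$$M_{j+1}\le\rho^2M_j\qquad\text{and}\qquad M_{j+1}\le\beta a_j.$$

**Proof:** Write $K=K_j$, $a=a_j$, $a'=a_{j+1}$, $\pi=\pi_j$, $\tau=\tau_j$ and $P=P_{j+1}$, so that $P_j=\pi P$. Let $S=K/(P_j(1-P_j))$. Then
$$M_{j+1}=\frac{K-\varepsilon P^2a'}{G(P)},\qquad\text{and}\qquad M_j=S+\varepsilon a\quad\text{if }P_j\le\tfrac12.$$

*Case 1: $P\ge1/2$.* Here $M_{j+1}=4K-4\varepsilon P^2a'$. With $\lambda=\beta$ and $s=1-\beta$, inequality (3.1) reads $4\beta K\le\beta^2a+4\varepsilon\beta P^2a'$. This is $M_{j+1}\le\beta a$.

If $P_j\ge1/2$, take $s=1$ and $\lambda=\rho(1+\rho)/2\le\rho$, so that $4\varepsilon\lambda=1-\rho^2$. Since $1-P_j\le P_j$, (3.1) gives
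$$(1-\rho^2)K\le\varepsilon\rho^2P_j(1-P_j)a+\varepsilon P^2a',$$
which is $M_{j+1}\le\rho^2M_j$.

If $P_j<1/2$, take $s=1$ and $\lambda=\rho/(2(1-P_j))$. Multiplying (3.1) by $4\varepsilon$ gives $4(1-\rho)P_jS\le\varepsilon\rho^2a+4\varepsilon P^2a'$. Hence
$$M_{j+1}\le4P_j(\rho-P_j)S+\varepsilon\rho^2a\le\rho^2(S+\varepsilon a)=\rho^2M_j.$$

*Case 2: $P<1/2$.* With $\nu=P/(1-P)\in(0,1)$ we have
$$M_{j+1}=(1-\nu)\,\pi S+\nu E,\qquad E=\pi(2-\pi)S-\varepsilon a'.$$
It therefore suffices to prove both bounds for $E$ and for $\pi S$. For $0<\zeta\le2-\pi$ the number $\lambda=\zeta P/(1-\pi P)$ lies in $(0,1]$, and (3.1) becomes
$$4\zeta\pi S\le\big(\zeta+(1-s)\pi\big)^2a+s^2a'.\tag{3.5}$$

The choice $\zeta=\beta(2-\pi)$, $s=1-\beta$ gives $E\le\beta a$. By (2.4) and the second inequality in (2.5), $\varepsilon a'\le\beta(1-\pi)a$. Adding these two bounds and dividing by $2-\pi$ gives $\pi S\le\beta a$.

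The choice $\zeta=\rho$, $s=1$ gives
$$2(1-\rho)\pi S\le\varepsilon(\rho^2a+a'),\tag{3.6}$$
and hence $E\le\pi(2\rho-\pi)S+\varepsilon\rho^2a\le\rho^2M_j$.

It remains to prove $\pi S\le\rho^2M_j$, that is, $(\pi-\rho^2)S\le\varepsilon\rho^2a$. We may assume that $\pi>\rho^2$. By (3.6) and (2.4), it is enough to show that
$$(1-\rho^2/\pi)(\rho^2+\pi\tau)\le2\rho^2(1-\rho).\tag{3.7}$$
Both factors on the left are positive. Since $\tau=\gamma-1-\gamma\pi$, both are concave functions of $\pi$, so they lie below their tangents at $\pi=\rho$. With $\xi=(\pi-\rho)/(1-\rho)$, these tangents are $(1-\rho)(1+\xi)$ and $2\rho^2(1-\xi)$. Their product is $2\rho^2(1-\rho)(1-\xi^2)$, which proves (3.7). □

We can now establish (1.4), with a slightly better constant when $N\ge2$.

**Theorem 3.3.** *Let $f\in\mathcal F_\gamma$. The iterates (1.1) satisfy $a_1\le Ba_0$ and, for $N\ge2$,*
$$a_N\le\frac{1+\omega^2}{1+\omega}\,B\rho^{2(N-1)}a_0.\tag{3.8}$$

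**Proof:** The first claim is (1.2). Let $N\ge2$, and let $\theta,\pi,\tau$ refer to iteration $N-1$. We have $P_{N-1}=\pi$ and $K_{N-1}=\varepsilon a_N$, while $a_{N-1}\ge a_N/(\pi\tau)$ by (2.4). Thus
$$\varepsilon a_N\le G(\pi)\frac{\tau}{\tau+\theta}\,M_{N-1}.$$
For $\theta\ge1/2$, the identity $(\gamma+1)\theta=\tau+\theta+1$ and (2.5) give
$$G(\pi)\frac\tau{\tau+\theta}=\frac{\theta\pi\tau}{\tau+\theta}=\frac1{\gamma+1}\Big(\pi\tau+\frac{\pi\tau}{\tau+\theta}\Big)\le\frac{B+\rho^2}{\gamma+1}=\frac{B(1+\omega^2)}{\gamma+1}.$$
The same bound holds for $1/\gamma<\theta<1/2$, because there $G(\pi)$ is constant and $\tau/(\tau+\theta)$ increases with $\theta$.

By Lemma 3.2, $M_{N-1}\le\rho^{2(N-2)}M_1\le\rho^{2(N-2)}\beta a_0$. Finally,
$$\frac{\beta}{\varepsilon(\gamma+1)}=1-\omega=\frac{\rho^2}{1+\omega}.$$
Combining these relations gives (3.8). □

Any iterate can be taken as the starting point. Hence no gradient norm ever exceeds $\sqrt B$ times an earlier one.

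## 4. Sharpness of the bound

Fix steplengths $\theta_0,\dots,\theta_{N-1}\in(1/\gamma,1)$. We call a sequence $g_0,\dots,g_N$ *admissible* if there are $f\in\mathcal F_\gamma$ and points satisfying $x_{k+1}=x_k-\theta_kg_k$ and $\nabla f(x_k)=g_k$. By Proposition 2.1, this means that (2.1) is solvable for the vectors $p_k,q_k$, which (2.3) determines up to constants.

Admissible sequences with the same steplengths can be stacked as blocks of coordinates, by adding functions of separate variables. An admissible sequence of nonzero vectors in which consecutive terms are orthogonal is generated by the method (1.1).

### 4.1. Short runs

For small $N$ it suffices to use mutually orthogonal gradients. This device is familiar from lower complexity bounds; see Drori [4] and Drori and Taylor [5].

**Proposition 4.1.** *For every $N\ge1$ there are $f\in\mathcal F_\gamma$ on $\mathbb R^{N+1}$ and a starting point such that $a_N/a_0=B(1-\gamma^{-1/2})^{2(N-1)}$.*

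**Proof:** Let $\theta_0=(\gamma+1)/(2\gamma)$, let $\theta_k=\gamma^{-1/2}$ for $1\le k<N$, and put $\tau_N=0$. Choose mutually orthogonal nonzero vectors $g_k$ with
$$(1+\tau_{k+1})a_{k+1}=\pi_k\tau_ka_k.$$
Then $a_N/a_0$ has the stated value. Taking $q_N=0$ in (2.3) gives $q_j=\tau_jg_j+\sum_{k>j}(1+\tau_k)g_k$. It follows that $q_j^T(p_{k+1}-p_k)$ is nonpositive for $k\ge j$ and nonnegative for $k<j$. Thus (2.1) holds with all $\psi_i=0$. □

### 4.2. Long runs

A long run must converge at almost the slowest rate and still end with a very large gradient. To describe such a run we use the parameters
$$t_k=\tau_k/\pi_k,\qquad\sigma_k=\pi_0\cdots\pi_{k-1},\qquad\sigma_0=1.$$
Every $t_k>0$ corresponds to one steplength in $(1/\gamma,1)$, with
$$\theta_k=\frac{1+t_k}{\gamma+t_k},\qquad\pi_k=\frac{\gamma-1}{\gamma+t_k}.\tag{4.1}$$
In particular, $t_k=1$ gives $\pi_k=\rho$, and $t_k=\gamma$ gives $\gamma\pi_k^2=B$.

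We say that a nonnegative scalar sequence $z_k$ has *type $N$* if $z_{k+1}=t_kz_k$ for all $k<N$. For $j\le N-2$, it has *type $j$* if
$$z_{k+1}=t_kz_k\quad(k<j),\qquad z_{j+1}=\frac{t_jz_j}{1+\tau_{j+1}},\qquad z_k=0\quad(k\ge j+2).$$
The following lemma supplies the coordinates of our example.

**Lemma 4.2.**

*(i) If $z_k$ has type $0$ or type $N$, then $(-1)^k\sigma_kz_k$ is admissible. The same is true for type $j$, $1\le j\le N-2$, provided that $\tau_k\ge1$ for $k<j$ and*
$$\pi_{j+1}\tau_j\tau_{j-1}\ge1+\tau_{j+1}.\tag{4.2}$$

*(ii) Let $v_1\ge\dots\ge v_N\ge0$ and $\delta_k=t_kv_k-v_{k+1}$. Suppose that $\sigma_{k+1}\delta_k$ is nonnegative and nonincreasing for $1\le k<N$, and that $\theta_0\sigma_2v_2\ge\theta_1\sigma_1v_1$. Then there is $v_0\in[0,\theta_1v_1/\theta_0]$ such that $(-1)^k\sigma_kv_k$, $0\le k\le N$, is admissible.*

**Proof:** (i) Put $y_k=(-1)^k\sigma_kz_k$. Type $N$ is produced by the function $\gamma x^2/2$. For type $j\le N-2$, take $x_k=y_k/\gamma$ for $k\ne j+1$, and $x_{j+1}=\theta_{j+1}y_{j+1}$. Then $x_{k+1}=x_k-\theta_ky_k$ for all $k$, and
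$$(p_k,q_k)=\big((1-1/\gamma)y_k,\,0\big)\quad(k\ne j+1),\qquad(p_{j+1},q_{j+1})=(\pi_{j+1}y_{j+1},\,\tau_{j+1}y_{j+1}).$$
Thus (2.2) holds if $\pi_{j+1}|y_{j+1}|\ge|y_k|$ for every other nonzero $y_k$ with the sign of $y_{j+1}$. For $j=0$ there is no such term. For $j\ge1$ the one of largest modulus is $y_{j-1}$, and the requirement is (4.2).

(ii) Consider first the indices $k\ge1$. By (2.3),
$$p_{k+1}-p_k=(-1)^{k+1}\sigma_{k+1}(v_k+v_{k+1}),\qquad q_{k+1}-q_k=(-1)^{k+1}\sigma_{k+1}\delta_k.$$
Both sequences of increments alternate in sign and have nonincreasing moduli. For $i<j$, each of $p_j-p_i$ and $q_j-q_i$ is therefore zero or has the sign $(-1)^{i+1}$. So (2.2) holds, and some $\varphi\in\mathcal F_\gamma$ interpolates these data.

The map $x\mapsto x-\theta_0\varphi'(x)$ is at least $x_1$ at $x_1$. By hypothesis it is at most $x_1$ at $x_2=x_1+\theta_1\sigma_1v_1$. It therefore equals $x_1$ at some $x_0\in[x_1,x_2]$. Take $v_0=\varphi'(x_0)=(x_0-x_1)/\theta_0$. □

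**Theorem 4.3.** *There is an absolute constant $C$ such that, for every $\gamma>1$ and $N\ge1$, some $f\in\mathcal F_\gamma$ on $\mathbb R^8$ and some starting point satisfy*
$$a_N/a_0\ge(1-C\gamma^{-1/20})\,B\rho^{2(N-1)}.$$

**Proof:** By enlarging $C$ we may assume that $\gamma$ exceeds any given absolute constant. By Proposition 4.1 we may assume that $N\ge8$. All asymptotic statements below refer to $\gamma\to\infty$ and are uniform in $N$. Let
$$D=\gamma^{-1/20},\qquad J=N-5,\qquad m=\begin{cases}1,&N\le2\gamma,\\ J-\lceil\gamma\rceil,&N>2\gamma.\end{cases}$$
In the second case $m\ge3$. We construct parameters $t_k\ge1$ and gradients
$$g_k=\sigma_k\big(u_k,\ (-1)^kv_k,\ (-1)^kz_k,\ (-1)^ke_k\big),$$
where $u_k,v_k,e_k$ are scalars, $z_k\in\mathbb R^5$, and $e_k=0$ for $k\ge2$. Orthogonality of consecutive gradients means
$$u_ku_{k+1}=v_kv_{k+1}+z_k^Tz_{k+1}+e_ke_{k+1}.\tag{4.3}$$
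We put $u_k=1$ for $k\ge m$ and $v_k=0$ for $k>J$.

The run zigzags first in the coordinates $(u,v)$. It then transfers the oscillation from $v$ to $z$, and ends with five long steps. We build it backwards.

*Step 1: the indices $k\ge J$.* Let
$$t_{J+1}=\gamma^{0.44},\qquad t_{J+2}=\gamma^{0.3},\qquad t_{J+3}=\gamma^{0.72},\qquad t_{J+4}=\gamma.$$
Set $R_{J+4}=1/\gamma$ and, for $k=J+3,\dots,J$,
$$Z_k=1-\frac{R_{k+1}}{t_k},\qquad R_k=\frac{1+\tau_{k+1}Z_k}{t_k},\tag{4.4}$$
where $t_J$ is chosen below. We find successively that $R_{J+3}=O(\gamma^{0.28})$, $R_{J+2}=O(\gamma^{0.42})$ and $R_{J+1}=O(\gamma^{-0.14})$, and that $Z_{J+3},Z_{J+2},Z_{J+1}\in(0,1)$.

Put $s_J=\frac12D\gamma^{-0.44}$ and $R=\cosh D/\cosh^2s_J$, so that $R\to1$. Let $t_J$ be the larger root of
$$Rt^2-(1+\tau_{J+1})t+\tau_{J+1}R_{J+1}=0.$$
Then $t_J\sim\gamma^{0.44}$, $Z_J=1-O(\gamma^{-0.58})$ and $R_J=R$.

On the indices $k\ge m$, let the five components of $z_k$ have types $J,J+1,J+2,J+3$ and $N$. Scale the component of type $N$ so that its square is $1/\gamma$ at index $N-1$, and hence $\gamma$ at index $N$. Scale the component of type $j<N$ so that its square at index $j$ is $(1+\tau_{j+1})Z_j/t_j$.

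By (4.4), $R_k=R_{k+1}/t_k^2+(1+\tau_{k+1})Z_k/t_k$. Backward induction shows that $R_k$ is the sum of the squares, at index $k$, of the components of type at least $k$. Consequently
$$z_k^Tz_{k+1}=R_{k+1}/t_k+Z_k=1\qquad(J\le k\le N-2).$$
Also $z_{N-1}^Tz_N=1$, so (4.3) holds for $k\ge J$. We note that $\|z_J\|^2=R$, that $\|z_N\|^2=\gamma$, and that $\|z_k\|^2\le R_k+t_{k-1}Z_{k-1}=t_{k-1}\le\gamma$ for $J<k<N$.

*Step 2: the indices $m\le k\le J$.* Let
$$s_k=s_J+(J-k)D,\qquad v_k=\tanh s_k,\qquad t_k=\frac{\cosh s_k}{\cosh s_{k+1}}\quad(k<J).$$
In this range $z_k=z_{k+1}/t_k$ for $k<J$, so the $z_k$ are parallel and $\|z_k\|=\sqrt{\cosh D}/\cosh s_k$. Equation (4.3) for $m\le k<J$ is then the identity
$$\cosh s_k\cosh s_{k+1}=\sinh s_k\sinh s_{k+1}+\cosh D.$$
For these $k$ we have $\cosh D\le t_k\le e^D$. Since $\cosh D\ge\gamma/(\gamma-2)$, it follows that $\tau_k\ge1$ for all $k\ge m$.

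We now check (4.2). For $j=J+1,J+2,J+3$, its left side has order $\gamma^{0.88},\gamma^{0.74},\gamma^{1.02}$, and its right side has order $\gamma^{0.3},\gamma^{0.72},\gamma$, respectively. For $j=J$, (4.3) and (4.4) give
$$(1-v_{J-1}v_J)\,t_{J-1}t_J=R_Jt_J\ge(1+\tau_{J+1})Z_J.$$
It therefore suffices that $\pi_{J-1}\pi_J\pi_{J+1}Z_J\ge1-v_{J-1}v_J$. This holds because the left side is $1-O(\gamma^{-0.56})$, while $v_{J-1}v_J\sim\frac12\gamma^{-0.54}$.

The numbers $\delta_k=t_kv_k-v_{k+1}$ satisfy
$$\delta_k=\sinh D+(\cosh D-1)v_{k+1}\quad(m\le k<J),\qquad\delta_J\sim D/2,\qquad\delta_k=0\quad(k>J).$$
They are nonnegative and nonincreasing for $k\ge m$.

*Step 3: the indices $1\le k<m$, when $m>1$.* Put
$$u_{m-1}=v_{m-1}=1+\frac1\gamma,\qquad z_{m-1}=u_{m-1}(1-v_m)\frac{z_m}{\|z_m\|^2},$$
and put $u_k=v_k=1+2/\gamma$ and $z_k=0$ for $1\le k\le m-2$. Then (4.3) holds for $1\le k<m$. Since $s_m\ge\gamma D$ and $1-v_m\le\|z_m\|^2$, both $\|z_m\|$ and $\|z_{m-1}\|$ are $O(e^{-\gamma D})$.

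Define $\delta_k=\rho^{m-k}\delta_m$ and $t_k=(v_{k+1}+\delta_k)/v_k$. Then $1\le t_k\le1+\delta_k$. For $k=m-1$ and $k=m-2$, the lower bound holds because $\delta_k\sim D$ and $v_k-v_{k+1}=O(1/\gamma)$. Hence $\pi_k\le\rho$ for all $k\ge1$, and $\sigma_{k+1}\delta_k$ is nonincreasing for all $k\ge1$.

*Step 4: the index $0$.* Put $t_0=\sqrt\gamma$, $u_0=u_1$ and $z_0=z_1/t_0$. We have $\theta_1/\theta_0=O(\gamma^{-1/2})$ and $v_2\ge v_1/2$. (When $m=1$, the latter follows from $s_1\le2s_2$.) Lemma 4.2(ii) therefore provides $v_0=O(\gamma^{-1/2})$ for which the $v$-coordinate is admissible.

Let $e_k$ have type $0$, scaled so that (4.3) holds for $k=0$. This is possible because the required value of $e_0e_1$ is $1+O(\gamma^{-1/2})$, which is positive. The $e$-coordinate is admissible by Lemma 4.2(i), and $e_0^2=(1+\tau_1)e_0e_1/t_0=O(\gamma^{-1/2})$. Thus
$$a_0=1+O(\gamma^{-1/2}).\tag{4.5}$$

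*Step 5: admissibility of the block $(u,z)$.* If $m=1$, the $u$-coordinate is produced by $x^2/2$, and Lemma 4.2(i) applies to each component of $z$.

Suppose that $m>1$. Divide the indices into the three groups $\{k\le m-2\}$, $\{m-1\}$ and $\{k\ge m\}$. We show that the $z$-block violates (2.1) by less than the slack available in the $u$-coordinate.

By Lemma 4.2(i), applied from index $m$ on, the $z$-block for $k\ge m$ is produced by a function in $\mathcal F_\gamma$. Place its minimizer at the origin. Strong convexity gives $\|x\|\le\|\nabla f(x)\|$ for this function, so the vectors $p_k,q_k$ of the block are $O(\gamma^{3/2}\sigma_m)$ for $k\ge m$. Assign provisionally to each $k<m$ the data of the minimizer, namely $p_k=q_k=0$ and the corresponding value of $\psi$. Then (2.1) holds for all indices.

Now keep these $\psi_k$, and replace $p_k,q_k$ for $k<m$ by their true values, obtained from $(p_m,q_m)$ through (2.3). The true values are $O(\gamma e^{-\gamma D}\sigma_m)$, and they are constant for $k\le m-2$. Hence (2.1) still holds within each group. Between different groups it fails by at most $O(\gamma^3e^{-\gamma D}\sigma_m^2)$.

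For the $u$-coordinate, (2.3) gives
$$q_k-q_{k+1}\ge\sigma_{k+1},\qquad p_k-p_{k+1}=\sigma_{k+1}(u_k-u_{k+1})\ge0.$$
For $k=m-2$ and $k=m-1$, the second difference is at least $\sigma_m/\gamma$. Put $\bar q_k=(q_k+q_{k+1})/2$, and define $\psi$ for this coordinate by $\psi_{k+1}-\psi_k=\bar q_k(p_{k+1}-p_k)$. Then
$$\psi_i-\psi_j-q_j(p_i-p_j)=\sum_{k=\min(i,j)}^{\max(i,j)-1}|\bar q_k-q_j|\,(p_k-p_{k+1}).$$
This is nonnegative, and it is at least $\sigma_m^2/(2\gamma)$ when $i$ and $j$ lie in different groups. Since $\gamma^4e^{-\gamma D}\to0$, the sum of the two choices of $\psi$ satisfies (2.1) for the block $(u,z)$.

*Step 6: the final gradient.* The sequence $g_k$ is admissible and satisfies (4.3), so it is generated by (1.1). The contributions to $\sum_{k=0}^{N-2}(t_k-1)$ are $O(\gamma^{0.72})$ from Steps 1 and 4, at most $2\gamma(e^D-1)$ from Step 2, and at most $\delta_m/(1-\rho)$ from Step 3. The sum is therefore $O(\gamma D)$.

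By (4.1), $\pi_k\ge\rho\,e^{-(t_k-1)/\gamma}$. Hence
$$a_N\ge\gamma\sigma_N^2=B\prod_{k=0}^{N-2}\pi_k^2\ge(1-O(D))\,B\rho^{2(N-1)}.$$
Together with (4.5), this proves the theorem. □

We have not tried to optimize the exponent $1/20$.

### 4.3. Summary of the results

The following statement combines Theorems 3.3 and 4.3 with Proposition 4.1.

**Theorem 4.4.** *Consider the steepest descent method (1.1), with exact line searches, on $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\gamma=L/\mu>1$.*

*(i) For every such function, every starting point, and all $k\ge0$ and $N\ge1$,*
$$\|g_{k+N}\|^2\le\frac{(\gamma-1)^2}{4\gamma}\Big(\frac{\gamma-1}{\gamma+1}\Big)^{2(N-1)}\|g_k\|^2.$$

*(ii) We have $W_1(\gamma)=B$. There is an absolute constant $C$ such that, for all $N\ge2$,*
$$1-C\gamma^{-1/20}\le\frac{W_N(\gamma)}{B\rho^{2(N-1)}}\le\frac{1+\omega^2}{1+\omega}<1.$$
*The lower bound already holds in dimension eight. In particular, $W_N(\gamma)\sim\frac\gamma4\rho^{2N}$ as $\gamma\to\infty$, uniformly in $N\ge1$.*

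## 5. The quadratic case

Now let $f(x)=\frac12(x-x^*)^TQ(x-x^*)$, where $Q$ is symmetric with spectrum in $[1,\gamma]$. In this case the ratios $(f(x_{k+1})-f^*)/(f(x_k)-f^*)$ are known to be nondecreasing; see [8, Section 2.4]. A gradient that is very large relative to $f-f^*$ forces a fast iteration, and by monotonicity all earlier iterations must have been fast too.

To quantify this, define
$$r(b)=1-\frac{b^2}{(\gamma+1)b-\gamma}\quad(1\le b\le\gamma),\qquad U_N(\gamma)=\max_{1\le b\le\gamma}b\,r(b)^N.$$
The substitution $b=\gamma(1+t)/(\gamma+t)$ gives
$$r(b)=\frac{t(\gamma-1)^2}{(\gamma+t)(1+\gamma t)}.\tag{5.1}$$
With $t=c^2$, this is Akaike's asymptotic rate in the form given in [7, Theorem 5.2].

**Theorem 5.1.** *For all $\gamma>1$ and $N\ge1$,*
$$W_N^Q(\gamma)\le U_N(\gamma)\le\Big(4+\frac{\gamma+1}{eN}\Big)\rho^{2N}.\tag{5.2}$$
*Moreover, $W_N^Q(\gamma)/U_N(\gamma)\to1$ as $\min\{N,\gamma\}\to\infty$.*

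**Proof:** Assume that $g_N\ne0$, and let $\phi_k=g_k^TQ^{-1}g_k$. Orthogonality of consecutive gradients gives $g_k^TQ^{-1}g_{k+2}=\phi_{k+1}$. By the Cauchy–Schwarz inequality, $\phi_{k+1}^2\le\phi_k\phi_{k+2}$, which is the monotonicity recalled above.

Put $b=a_N/\phi_N\in[1,\gamma]$. Since $Q\preceq(\gamma+1)I-\gamma Q^{-1}$,
$$\frac{\phi_{N+1}}{\phi_N}=1-\frac{a_N^2}{\phi_N\,g_N^TQg_N}\le r(b).$$
Hence $a_N=b\phi_N\le b\,r(b)^N\phi_0\le b\,r(b)^Na_0$. This is the first inequality in (5.2).

With $b_0=2\gamma/(\gamma+1)<2$, we have
$$\rho^2-r(b)=\frac{(b-b_0)^2}{(\gamma+1)b-\gamma}\ge\frac{y}{\gamma+1},\qquad y=\max\{b-4,0\}.$$
Therefore $b\,r(b)^N\le(4+y)e^{-Ny/(\gamma+1)}\rho^{2N}$, and the second inequality follows.

For the last claim, let $b$ attain the maximum defining $U_N$. Since $r$ is largest at $b_0$ and $r(\gamma)=0$, we have $b_0\le b<\gamma$. Stationarity gives
$$1\ge r(b)=-Nb\,r'(b)=\frac{N(\gamma+1)b^2(b-b_0)}{((\gamma+1)b-\gamma)^2}\ge\frac{N(b-b_0)}{\gamma+1}.$$
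Thus the corresponding parameter $t$ in (5.1) satisfies $1\le t=o(\gamma)$ as $\min\{N,\gamma\}\to\infty$.

Let $t_0=\sqrt{\gamma t}$, and let $t_1,\dots,t_{N-1}$ alternate between $t$ and $1/t$, ending with $t_{N-1}=t$. Define $\theta_k$ by (4.1), and take $Q=\operatorname{diag}(1,\gamma,1/\theta_1)$ and $g_0=(1,\alpha_2,\alpha_3)$, where
$$\alpha_2=\frac1{t_0\sqrt{t_1}},\qquad\alpha_3^2=\frac{1+t_1}{t_0-t_1}\Big(1-\frac1{t_0t_1}\Big).$$
Since $t=o(t_0)$, we have $\alpha_3^2>0$ and $a_0\to1$.

Under $g_{k+1}=(I-\theta_kQ)g_k$, the first two components of $g_k$ are $\sigma_k$ and $(-1)^k\sigma_k/\sqrt{t_k}$ for $1\le k\le N$, where $t_N=1/t$. The third component is $-\sigma_1\alpha_3(t_0-t_1)/(1+t_1)$ for $k=1$, and zero afterwards. Consecutive gradients are orthogonal, so the line searches are exact.

By (4.1) and (5.1), $\pi_k\pi_{k+1}=r(b)$ for $1\le k\le N-2$. Since $1+t\ge b$ and $\pi_0,\pi_1,\pi_{N-1}\to1$,
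$$a_N=(1+t)\,\pi_0^2\pi_1\pi_{N-1}\,r(b)^{N-2}\ge(1-o(1))\,U_N(\gamma).$$
This completes the proof. □

Comparing (5.2) with Theorem 4.4, we see that for large $\gamma$ the ratio $W_N/W_N^Q$ is at least an absolute constant times $\min\{N,\gamma\}$.

## 6. A consequence for stopping tests

Fix a tolerance $\eta\in(0,1)$ and consider the test $\|g_k\|\le\eta\|g_0\|$. Because the gradient norm oscillates, the test can be passed at one iteration and failed at a later one. Let $N(\eta,\gamma)$ be the first index from which it is guaranteed to hold at every iteration, for every $f\in\mathcal F_\gamma$ and every starting point.

Since $-\log\rho^2=4/\gamma+O(\gamma^{-3})$ for large $\gamma$, Theorem 4.4 gives
$$N(\eta,\gamma)=\frac\gamma4\Big(\log\frac{\gamma}{4\eta^2}+o(1)\Big)\qquad(\gamma\to\infty).$$
For quadratic functions, (5.2) and the inequality $\rho^2\le e^{-4/\gamma}$ show that the test holds for every
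$$k\ge\frac\gamma4\log\frac6{\eta^2}.$$
The usual conversion from function values to gradient norms adds $\frac\gamma4\log\gamma$ iterations to the estimate. For quadratics this term can be replaced by $O(\gamma)$. For general smooth strongly convex functions it is necessary.

## References

1. H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," Ann. Inst. Stat. Math. Tokyo, vol. 11, pp. 1–16, 1959.
2. E. de Klerk, F. Glineur, and A.B. Taylor, "On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions," Optimization Letters, vol. 11, pp. 1185–1199, 2017.
3. E. de Klerk, F. Glineur, and A.B. Taylor, "Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation," SIAM Journal on Optimization, vol. 30, pp. 2053–2082, 2020. Theorem numbering follows the 2018 version of arXiv:1709.05191.
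4. Y. Drori, "The exact information-based complexity of smooth convex minimization," Journal of Complexity, vol. 39, pp. 1–16, 2017.
5. Y. Drori and A.B. Taylor, "On the oracle complexity of smooth strongly convex minimization," Journal of Complexity, vol. 68, 101590, 2022.
6. Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," Mathematical Programming, vol. 145, pp. 451–482, 2014.
7. J. Nocedal, A. Sartenaer, and C. Zhu, "On the behavior of the gradient norm in the steepest descent method," Computational Optimization and Applications, vol. 22, pp. 5–35, 2002.
8. L. Pronzato, H.P. Wynn, and A.A. Zhigljavsky, "Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces," Mathematical Programming, vol. 107, pp. 409–438, 2006.
9. A.B. Taylor, J.M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Mathematical Programming, vol. 161, pp. 307–345, 2017.
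10. T.P.-Y. Yu, "The essential best and average rate of convergence of the exact line search gradient descent method," Numerical Algorithms, 2025, doi:10.1007/s11075-025-02244-0.
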